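\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}

\begin{document}

\title[A level set proof of observability]{A level set proof of observability for backward stochastic evolution equations under a spectral inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Wu, Yang and Zhong proved an observability inequality from measurable time sets for backward stochastic evolution equations with a negative self-adjoint generator having an eigenbasis, a bounded scalar noise coefficient, and a bounded observation operator satisfying a spectral inequality of exponent less than one. We give a short proof of their theorem. The times at which the observation is small are sorted by the size of the solution. Each class has small diameter, and the bounds on the diameters form a geometric series. No interpolation inequality, density point, partition of the time set or telescoping series is needed. The constant is explicit and depends on the time set only through its measure.
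\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds the state of an evolution equation by a partial measurement of its trajectory, and by duality it yields null controls. For deterministic parabolic equations, a standard route goes back to Lebeau and Robbiano \cite{LR}: a spectral inequality handles the low frequencies and dissipation handles the high ones. In \cite{Miller}, Miller carried out this strategy directly on the observed equation by means of a telescoping series. In \cite{PW,AEWZ}, the authors combined such a series with an interpolation inequality and a sequence of times converging to a density point, and obtained observability from measurable sets. Abstract versions appear in \cite{WZ17,BGST}. In \cite{GS}, Gabel and Seelmann streamlined the argument for evolution families in Banach spaces, keeping the density point and the telescoping series. More recently, M.~Wang and C.~Zhang \cite[Proposition 2.2]{WZ26} and Liu and Wu \cite[Section 5.1]{LW} replaced the density point by a partition of the time set into pieces of prescribed measure. Telescoping along this partition gives constants that are uniform over time sets of a given measure.

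For forward stochastic parabolic equations with general coefficients, Tang and Zhang \cite{TZ} obtained null controllability with two controls from a Carleman estimate. In \cite{Lu}, L\"u showed that one control in the drift suffices for the stochastic heat equation when the noise coefficient does not depend on the space variable. In \cite{YZ}, Yang and Zhong proved the corresponding observability inequality from measurable sets directly. Liu, Wu, Yang and Zhong \cite[Theorem 2.1]{LWYZ} extended it to abstract backward equations with a bounded scalar noise coefficient, under the spectral condition ${\bf(H)}$ recalled below. Their proof also uses interpolation, a density point and a telescoping series.

The contribution of this paper is a simpler proof of that theorem under the same hypotheses. The most economical earlier arguments known to us are those of \cite{GS,WZ26,LW}, which were written for deterministic problems, the first two under more general hypotheses. They construct a sequence of times adapted to the observation set $E$, average a two-time estimate over a part of $E$ between consecutive times, and tune weights so that the resulting inequalities telescope. We dispense with all three steps. Instead, we bound the measure of the set of \emph{all} times at which the observation is smaller than a threshold $\delta$. If the size of the solution lies between $\delta e^r$ and $\delta e^{2r}$ at two such times, and $r$ is large, then a single use of ${\bf(H)}$ shows that they are $O(r^{1-1/\gamma})$ apart, where $\gamma<1$ is the exponent in ${\bf(H)}$. It remains to add these lengths over dyadic $r$. The set $E$ enters only at the end, through the number $|E|$.

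Two ingredients are shared with the earlier proofs, and both are proved below. They are the decay estimate of \cite{YZ,LWYZ} and the usual splitting into low and high frequencies, as in \cite[(3.4)]{GS}. Measuring an exceptional set along the levels at which a monotone function doubles is also a classical idea: it underlies Borel's growth lemma in Nevanlinna theory \cite[Lemma 2.4]{Hayman}. We are not aware of an earlier use of it in place of the telescoping series.

The paper is organized as follows. Section 2 contains the statement and the complete proof of Theorem \ref{thm:main}. Section 3 records the resulting control costs for the three equations considered in \cite{LWYZ}.

\section{An abstract equation}

We begin with the setting, which is that of \cite{LWYZ}.

Let $(\Omega,\cF,\{\cF_t\}_{t\ge0},\bP)$ be a complete filtered probability space, whose filtration is the augmented natural filtration of a real standard Brownian motion $W$. Let $H$ and $U$ be separable Hilbert spaces. The subscript $\F$ marks spaces of adapted processes, $|E|$ is the Lebesgue measure of a set $E$, and $\chi_E$ is its characteristic function. For a random variable $X$ with values in $V=H$ or $V=U$, we abbreviate
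\[
\|X\|=\big(\E\|X\|_V^2\big)^{1/2}.
\]

Let $A$ generate a $C_0$-semigroup $\{e^{tA}\}_{t\ge0}$ on $H$, and suppose that $H$ has an orthonormal basis $\{e_j\}_{j\ge1}$ with
\[
-Ae_j=\lambda_je_j,\qquad 0<\lambda_1\le\lambda_2\le\cdots.
\]
For $\lambda>0$, let $\cE_\lambda$ be the orthogonal projection onto the closed span of $\{e_j:\lambda_j\le\lambda\}$, and let $\cE_\lambda^\perp=\mathrm{Id}-\cE_\lambda$.

Fix $T>0$, $B\in\cL(U,H)$ and $F\in L^\infty_\F(0,T;\R)$. For $\eta\in L^2_{\cF_T}(\Omega;H)$, the backward equation
\begin{equation}\label{eq:back}
\left\{
\begin{array}{ll}
dz=-Az\,dt-F(t)Z\,dt+Z\,dW(t), & t\in(0,T),\\[1mm]
z(T)=\eta
\end{array}
\right.
\end{equation}
has a unique mild solution $(z,Z)\in L^2_\F(\Omega;C([0,T];H))\times L^2_\F(0,T;H)$; see \cite[Theorem 4.10]{LZ}. The spectral condition is the following.

\medskip
${\bf(H)}$: For some $\gamma\in(0,1)$ and $N>0$,
\[
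\|\cE_\lambda f\|_H\le Ne^{N\lambda^\gamma}\|B^*\cE_\lambda f\|_U\qquad\text{for all } f\in H,\ \lambda>0.
\]

To state the result with an explicit constant, set
\[
\tau=\|F\|^2_{L^\infty_\F(0,T;\R)},\quad
M=1+N+N\|B\|_{\cL(U,H)},\quad
\kappa=\frac{1-\gamma}{\gamma},\quad
K=\frac{2(2N)^{1/\gamma}}{1-2^{-\kappa}}.
\]

\begin{theorem}\label{thm:main}
In the setting above, assume ${\bf(H)}$, and let $E\subset[0,T]$ be measurable with $|E|>0$. Then, for every $\eta\in L^2_{\cF_T}(\Omega;H)$, the solution of \eqref{eq:back} satisfies
\begin{equation}\label{eq:obs}
\|z(0)\|_{L^2_{\cF_0}(\Omega;H)}\le C\,\|\chi_EB^*z\|_{L^1_\F(0,T;L^2(\Omega;U))}=C\int_E\|B^*z(t)\|\,dt,
\end{equation}
where
\begin{equation}\label{eq:C}
C=\frac{2M^2}{|E|}\exp\bigg(\frac{\tau T}{2}+\Big(\frac{2K}{|E|}\Big)^{\frac{\gamma}{1-\gamma}}\bigg).
\end{equation}
\end{theorem}

\begin{remark}
This is \cite[Theorem 2.1]{LWYZ}, where $B$ and $F$ are fixed and the constant is written $C(|E|,T,N,\gamma)$. Formula \eqref{eq:C} also displays the dependence on the norms of $B$ and $F$, which cannot be avoided; see Remark \ref{rem:dep}.
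\end{remark}

Throughout the proof we work with
\[
w(t)=e^{\tau t/2}z(t).
\]
The equation is used only through the following decay estimate.

\begin{lemma}\label{lem:decay}
For $0\le s\le t\le T$ and $\lambda>0$,
\[
\|w(s)\|\le\|w(t)\|\qquad\text{and}\qquad\|\cE_\lambda^\perp w(s)\|\le e^{-\lambda(t-s)}\|w(t)\|.
\]
\end{lemma}

\begin{proof}
The semigroup is diagonal in the basis $\{e_j\}$, so $z_j=\langle z,e_j\rangle_H$ and $Z_j=\langle Z,e_j\rangle_H$ satisfy $dz_j=(\lambda_jz_j-FZ_j)\,dt+Z_j\,dW$. By the scalar It\^o formula, the drift of $e^{(\tau-2\lambda_j)t}|z_j|^2$ is
\[
e^{(\tau-2\lambda_j)t}\big(|Z_j-Fz_j|^2+(\tau-F^2)|z_j|^2\big)\ge0.
\]
The stochastic integral has mean zero, because $\sup_t|z_j(t)|\cdot\|Z_j\|_{L^2(0,T)}$ is integrable. Taking expectations, we find
\[
e^{\tau s}\,\E|z_j(s)|^2\le e^{-2\lambda_j(t-s)}\,e^{\tau t}\,\E|z_j(t)|^2 .
\]
Sum over all $j$ for the first assertion, and over those with $\lambda_j>\lambda$ for the second.
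\end{proof}

Next we show that the observation is rarely small. This is the main step.

\begin{proposition}\label{prop:small}
Assume ${\bf(H)}$. For every $R\ge2\log M$, the set
\[
S=\big\{t\in[0,T]:\ \|B^*w(t)\|<e^{-R}\|z(0)\|\big\}
\]
has measure $|S|\le KR^{-\kappa}$.
\end{proposition}

\begin{proof}
The set $S$ is measurable since $w$ is continuous in mean square. Put $\delta=e^{-R}\|z(0)\|$. We may assume $\delta>0$, as otherwise $S$ is empty.

For $f\in L^2(\Omega;H)$ and $\lambda>0$, condition ${\bf(H)}$ and the triangle inequality give
\begin{equation}\label{eq:split}
\begin{aligned}
\|f\|&\le Ne^{N\lambda^\gamma}\|B^*f-B^*\cE_\lambda^\perp f\|+\|\cE_\lambda^\perp f\|\\
&\le Me^{N\lambda^\gamma}\max\big\{\|B^*f\|,\ \|\cE_\lambda^\perp f\|\big\}.
\end{aligned}
\end{equation}
For $r\ge R$, let
\[
S_r=\big\{t\in S:\ \delta e^{r}\le\|w(t)\|<\delta e^{2r}\big\},
\]
and take $\lambda=(r/(2N))^{1/\gamma}$, so that $Me^{N\lambda^\gamma}=Me^{r/2}\le e^r$. Suppose that $s\le t$ both belong to $S_r$. For $f=w(s)$, the maximum in \eqref{eq:split} is then at least $\delta$, while its first entry is less than $\delta$. Hence, by Lemma \ref{lem:decay},
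\[
\delta\le\|\cE_\lambda^\perp w(s)\|\le e^{-\lambda(t-s)}\|w(t)\|\le\delta e^{2r-\lambda(t-s)}.
\]
Thus $t-s\le2r/\lambda$, and so
\begin{equation}\label{eq:diam}
S_r\ \text{ lies in an interval of length }\ 2(2N)^{1/\gamma}r^{-\kappa}.
\end{equation}
Since $\delta e^R=\|w(0)\|\le\|w(t)\|<\infty$ for every $t$, the sets $S_R,S_{2R},S_{4R},\dots$ cover $S$. Therefore
\[
|S|\le2(2N)^{1/\gamma}\sum_{k\ge0}(2^kR)^{-\kappa}=KR^{-\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $R=2\log M+(2K/|E|)^{1/\kappa}$ in Proposition \ref{prop:small}. Then $|S|\le|E|/2$, and
\[
e^{\tau T/2}\int_E\|B^*z(t)\|\,dt\ge\int_{E\setminus S}\|B^*w(t)\|\,dt\ge\frac{|E|}{2}\,e^{-R}\|z(0)\|.
\]
This is \eqref{eq:obs} with the constant \eqref{eq:C}.
\end{proof}

The proof is now complete. We close the section with two complements.

\begin{remark}
Lebesgue measure plays no special role. Let $\mu$ be a Borel probability measure on $[0,T]$ with $\mu(J)\le c|J|^d$ for all intervals $J$, where $c,d>0$. By \eqref{eq:diam},
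\[
\mu(S)\le c\sum_{k\ge0}\big(2(2N)^{1/\gamma}(2^kR)^{-\kappa}\big)^d\le\frac12
\]
for some $R\ge2\log M$ depending only on $c,d,M,N,\gamma$. Under ${\bf(H)}$ we thus obtain
\[
\|z(0)\|\le2e^{R+\tau T/2}\int_{[0,T]}\|B^*z(t)\|\,d\mu(t).
\]
For example, the observation times may form a middle-thirds Cantor set. For the deterministic heat equation, observability from certain countable sets of times was proved by Burq and Moyano \cite{BM}.
\end{remark}

\begin{remark}\label{rem:dep}
No constant in \eqref{eq:obs} can be uniform in $F$ or in $B$. To see this, take $H=\ell^2$ and $\lambda_j=j$.

(i) Let $U=H$ and $B=\mathrm{Id}$, so that ${\bf(H)}$ holds with $N=1$, and let $F\equiv c$. Then $z(t)=\exp\big((1-\frac32c^2)t+cW(t)\big)e_1$ and $Z=cz$ solve \eqref{eq:back} with $\eta=z(T)$, and $\|z(t)\|=e^{(1-c^2/2)t}$. So $\|z(0)\|=1$, whereas $\int_0^T\|z(t)\|\,dt\to0$ as $c\to\infty$.

(ii) Let $F=0$, $U=\R\times H$ and $n\ge1$. The Weierstrass theorem, applied to $x^{-n}$, gives a polynomial $p(x)=\sum_{j=n+1}^mp_jx^j$ with $|x-p(x)|\le1/n$ on $[e^{-T},1]$. Put $L=1+n\sum_j|p_j|$ and define, for $f=\sum_jf_je_j$,
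\[
B^*f=\Big(f_1-L\sum_{j=n+1}^mf_j,\ \ \frac{f_1}{n}e_1+\sum_{j\ge2}f_je_j\Big).
\]
We have $\|\cE_\lambda f\|_H\le\|B^*\cE_\lambda f\|_U$ for $\lambda\le n$, and $\|f\|_H\le n\|B^*f\|_U$ for all $f$. Since $n\le e^{\lambda^\gamma/\gamma}$ when $\lambda>n$, condition ${\bf(H)}$ holds with $N=1/\gamma$ for every $n$. However, with $x=e^{t-T}$, the solution $z(t)=xe_1+L^{-1}\sum_jp_jx^je_j$, $Z=0$, satisfies $\|z(0)\|\ge e^{-T}$ and $\|B^*z(t)\|\le3/n$ on $[0,T]$.
\end{remark}

\section{Applications}

The null controllability of the three equations below is established in \cite[Section 3]{LWYZ}. We only record the cost that \eqref{eq:C} gives as a function of $|E|$. The spectral inequalities in this section are quoted from the literature, and Section 2 does not depend on them.

The forward equation associated with \eqref{eq:back} is
\begin{equation}\label{eq:for}
\left\{
\begin{array}{ll}
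dy=Ay\,dt+\chi_EBu\,dt+F(t)y\,dW(t), & t\in(0,T),\\[1mm]
y(0)=y_0.
\end{array}
\right.
\end{equation}

\begin{corollary}\label{cor:control}
Under the hypotheses of Theorem \ref{thm:main}, for every $y_0\in L^2_{\cF_0}(\Omega;H)$ there is a control $u$ such that the solution of \eqref{eq:for} satisfies $y(T)=0$ almost surely, and
\[
\|u\|_{L^\infty_\F(0,T;L^2(\Omega;U))}\le C\|y_0\|\le c\exp\big(c|E|^{-\frac{\gamma}{1-\gamma}}\big)\|y_0\|.
\]
Here $C$ is given by \eqref{eq:C}, and $c$ depends only on $T,\tau,M,N,\gamma$.
\end{corollary}

\begin{proof}
This is the usual duality argument; see \cite{LZ}. By \eqref{eq:obs}, the linear functional $\chi_EB^*z\mapsto-\E\langle z(0),y_0\rangle_H$ is well defined on a subspace of $L^1_\F(0,T;L^2(\Omega;U))$, with norm at most $C\|y_0\|$. The dual of this space is $L^\infty_\F(0,T;L^2(\Omega;U))$ \cite{LYZ}. By the Hahn--Banach theorem, the functional is represented by some $u$ of norm at most $C\|y_0\|$. It\^o's formula then gives, for all $\eta$,
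\[
\E\langle y(T),\eta\rangle_H=\E\langle y_0,z(0)\rangle_H+\E\int_E\langle u,B^*z\rangle_U\,dt=0.
\]
Hence $y(T)=0$. The bound on $C$ follows from $|E|^{-1}\le\exp(\kappa|E|^{-1/\kappa})$.
\end{proof}

In each example, $H=U$ is the $L^2$ space of the spatial domain, $B$ is multiplication by $\chi_G$, and $c$ denotes a constant independent of $E$ and $y_0$.

\subsection{Stochastic degenerate equation}

Let $\alpha\in(0,2)$ and $Av=(x^\alpha v_x)_x$ on $(0,1)$. The boundary conditions are $v(1)=0$, together with $v(0)=0$ if $\alpha<1$ and $(x^\alpha v_x)(0)=0$ if $\alpha\ge1$. For nonempty open $G\subset(0,1)$, Buffe and Phung \cite[Theorem 1.1]{BP} proved that there are $\sigma\in(0,1)$ and $N>0$ with
\[
\|\cE_\lambda f\|_{L^2(0,1)}\le Ne^{N\lambda^\sigma}\|\cE_\lambda f\|_{L^2(G)}\qquad\text{for all } f\in L^2(0,1),\ \lambda>0.
\]
The extension of this inequality to measurable $G$ of positive measure is given in \cite[Section 3.1]{LWYZ}. Thus ${\bf(H)}$ holds with $\gamma=\sigma$, and Corollary \ref{cor:control} gives null controls of cost at most $c\exp(c|E|^{-\sigma/(1-\sigma)})$.

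\subsection{Stochastic fourth order parabolic equation}\label{sub:fourth}

Let $D\subset\R^n$ be a bounded connected open set with $C^2$ boundary. Let $G$ be a set of positive measure contained in a ball $B_\rho(x_0)$, where $\rho\le1$ and $B_{4\rho}(x_0)\subset D$. Write $\Delta_D$ for the Dirichlet Laplacian and $\Pi_\nu$ for the spectral projection of $-\Delta_D$ on $(0,\nu]$. By \cite[Theorem 5]{AEWZ}, there is $N>0$ with
\begin{equation}\label{eq:lap}
\|\Pi_\nu f\|_{L^2(D)}\le Ne^{N\sqrt\nu}\|\Pi_\nu f\|_{L^2(G)}\qquad\text{for all } f\in L^2(D),\ \nu>0.
\end{equation}
The fourth order equation with $y=\Delta y=0$ on $\partial D$ corresponds to $A=-(\Delta_D)^2$, for which $\cE_\lambda=\Pi_{\sqrt\lambda}$. So ${\bf(H)}$ holds with $\gamma=1/4$, and the cost is at most $c\exp(c|E|^{-1/3})$.

\subsection{Stochastic heat equation}

Keep $D$ and $G$ as in Section \ref{sub:fourth}, and let $A=\Delta_D$. Then \eqref{eq:lap} is ${\bf(H)}$ with $\gamma=1/2$, and the cost is at most $c\exp(c/|E|)$.

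\end{document}
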